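# Near-optimal reconstruction in every convex set from subgaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T\subset\mathbb R^n$ be compact and convex. Suppose that $k$ non-adaptive linear measurements, possibly random and designed for $T$, determine each fixed $v\in T$ within Euclidean distance $\rho$ with probability $1/2$. We prove that $O(k\varepsilon^{-1}\log(1/\varepsilon))$ independent isotropic subgaussian measurements then determine each fixed $v\in T$ within $(1+\varepsilon)\rho$, with high probability. The implied constant depends only on the subgaussian constant. If the given scheme fails with probability at most $c\eta$, then $\lceil(1+\eta)k\rceil$ Gaussian measurements give error $O(\eta^{-3/2}\sqrt{\log(2/\eta)}\,\rho)$, with probability at least $1-2\exp(-c\eta^2k)$. For convex sets and a fixed signal, this replaces the Gaussian-width bound of Mendelson, Pajor and Tomczak-Jaegermann by the error of the best non-adaptive scheme.

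**Résumé.** *Reconstruction presque optimale dans tout convexe à partir de mesures sous-gaussiennes.* Si $k$ mesures linéaires non adaptatives permettent d'approcher chaque point fixé d'un convexe compact à $\rho$ près, avec probabilité $1/2$, alors $O(k\varepsilon^{-1}\log(1/\varepsilon))$ mesures sous-gaussiennes, isotropes et indépendantes, permettent de l'approcher à $(1+\varepsilon)\rho$ près, avec grande probabilité.

---

This Note asks how accurately a vector $v$ in a known set $T\subset\mathbb R^n$ can be recovered from $\Gamma v=(\langle X_i,v\rangle)_{i=1}^m$, where the $X_i$ are independent with law $\mu$. Extending work of Candès and Tao [2], Mendelson, Pajor and Tomczak-Jaegermann [17] treated every isotropic $\psi_2$ measure with constant $\alpha$. For convex $T$, their result says that with probability at least $1-\exp(-c(\alpha)m)$, all $v,y\in T$ with $\Gamma y=\Gamma v$ satisfy
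$$\|y-v\|\le r_m^*:=\inf\{r>0:\ \ell_*((T-T)\cap rS^{n-1})\le c(\alpha)r\sqrt m\}.\tag{1}$$
Later versions [18,14,12] improve the probability estimates and the dependence on $\alpha$, but keep the Gaussian parameter $\ell_*$.

Well-chosen measurements can do much better than (1); see [10] for a study of ellipsoids. Take the ellipsoid with semi-axes $\sqrt{n/m},1,\dots,1$, where $m\le n/4$. Reading the first coordinate gives error at most $1$. On the other hand, write a Gaussian $\Gamma$ as $[g,\Gamma']$. With high probability $\|g\|\le2\sqrt m$ and $\Gamma'B_2^{n-1}\supset c\sqrt nB_2^m$, so $\ker\Gamma$ meets this ellipsoid in a set of diameter at least $c\sqrt{n/m}$.

It is known that a fixed vector may be easier to recover than all vectors at once [3]. Mendelson [16] obtained error bounds for a fixed target in terms of local entropy. The usual matching lower bounds need noise, as does the comparison with arbitrary matrices in [11]. For exact data, lower bounds against arbitrary random matrices are known in sparse recovery [5,1].

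We show that for every compact convex set and every fixed $v$, the loss in (1) disappears when $y$ is chosen well. Let $e_k(T)$ be the least error attainable, with probability $1/2$, by any $k$ non-adaptive linear measurements. It never exceeds $r_k^*$.

- Any isotropic $\psi_2$ measure attains every error larger than $(1+\varepsilon)e_k(T)$ with $C(\alpha)k\varepsilon^{-1}\log(1/\varepsilon)$ measurements (Theorem 6). The output can be chosen to satisfy (1) as well. In the example above the gain over (1) is of order $\sqrt{n/m}$.
- For the Gaussian measure, $(1+\eta)k$ measurements compete with any scheme that fails with probability at most $c\eta$. The loss in the error is polynomial in $1/\eta$ (Theorem 9).

These guarantees hold for each $v$ separately, and the example shows that they cannot be uniform. Convexity cannot simply be dropped (Remark 2). We make no claim about computational efficiency.

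The underlying reason is that a convex set contains the sums $(1-q)\sum_jq^jx_j$ of its points, and $k$ linear measurements of such a sum carry at most $k\log(1/q)$ units of information about $x_0$. Superposition at geometric scales was used for sparse vectors by Do Ba, Indyk, Price and Woodruff [5], and sparse recovery was related to doubling dimension in [1]. With $q$ small, the idea produces an economical net of radius close to $e_k(T)$ in any convex set. The passage from such a net to reconstruction is, up to constant factors, essentially that of [16]. With $q$ close to $1$, as in the codes of [20], it produces a bound on Gaussian widths with leading constant $1$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(z,r)$ is a closed ball, and $\operatorname{cov}(S,u)$ is the least number of balls of radius $u$ that cover $S$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

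**Definition 1.** The law $\mu$ of $X$ is isotropic and $\psi_2$ with constant $\alpha$ if $\mathbb E\langle X,t\rangle^2=1$ and $\mathbb E\exp(\langle X,t\rangle^2/\alpha^2)\le2$ for every unit vector $t$. For a standard Gaussian vector $g$, put $w(S)=\mathbb E\sup_{s\in S}\langle g,s\rangle$ and $\ell_*(S)=\mathbb E\sup_{s\in S}|\langle g,s\rangle|$.

We quote three results. The first is the form given in [14] to the almost isometric estimate of [17,18]. The second is Gordon's theorem [8] combined with Gaussian concentration. The third is Dudley's bound (see [13]).

**Theorem 2.** *Let $S\subset\mathbb R^n$ be compact and let $u>0$.*

*(i) If $\mu$ is isotropic and $\psi_2$ with constant $\alpha$, then with probability at least $1-2e^{-u^2}$,*
$$\sup_{s\in S}\big|\|\Gamma s\|-\sqrt m\|s\|\big|\le C\alpha^2\Big(\ell_*(S)+u\sup_{s\in S}\|s\|\Big).$$

*(ii) If $\mu$ is standard Gaussian and $S\subset S^{n-1}$, then $\min_{s\in S}\|\Gamma s\|\ge\sqrt{m-1}-w(S)-u$ with probability at least $1-e^{-u^2/2}$.*

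*(iii) $\mathbb E\sup\{\langle g,s-s'\rangle: s,s'\in S,\ \|s-s'\|\le u\}\le C\int_0^u\sqrt{\log\operatorname{cov}(S,t)}\,dt$.*

The parameter that replaces $r_k^*$ is the following.

**Definition 3.** A scheme with $k\ge1$ measurements is a random pair $(A,\Delta)$, where $A:\mathbb R^n\to\mathbb R^k$ is linear and $\Delta:\mathbb R^k\to\mathbb R^n$ is jointly measurable in its argument and in the randomness. Its law is arbitrary and may depend on $T$. For $0<\delta\le1/2$, let $e_k(T,\delta)$ be the infimum of those $\rho$ for which some scheme satisfies
$$\mathbb P\{\|\Delta(Av)-v\|\le\rho\}\ge1-\delta\qquad\text{for every }v\in T.$$
We write $e_k(T)=e_k(T,1/2)$.

For compact convex $T$ and a fixed $A$, one may return the point of least norm in $T\cap(v+\ker A)$. Hence $e_k(T,\delta)\le r_k^*$. If $T$ is also symmetric, then $e_k(T,\delta)\le\operatorname{diam}(T\cap E)$ for every subspace $E$ of codimension $k$.

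We use the definition only through Fubini's theorem. If $\rho>e_k(T,\delta)$ and $t$ is a random point of $T$, there is a *deterministic* pair $(A,\Delta)$ such that
$$\mathbb P\{\|\Delta(At)-t\|\le\rho\}\ge1-\delta.\tag{2}$$

Let $I$ denote mutual information. Besides the chain rule and data processing, we need two standard facts. The first is Fano's inequality: if an event has probability at least $1/2$ under the law of $(x,Y)$, and at most $p$ under the product of the marginals, then $I(x;Y)\ge\frac12\log(1/p)-\log2$. The second is that, for standard Gaussian $g$ and square integrable $Z$,
$$\mathbb E\langle g,Z\rangle\le\big(2I(g;Z)\,\mathbb E\|Z\|^2\big)^{1/2}.\tag{3}$$
Indeed, $\exp(\lambda\langle g,Z\rangle-\lambda^2\|Z\|^2/2)$ has mean $1$ under the product law. The variational formula for relative entropy gives $\lambda\mathbb E\langle g,Z\rangle-\lambda^2\mathbb E\|Z\|^2/2\le I(g;Z)$, and one optimizes in $\lambda$. See [19] for inequalities of this kind, and [22] for an information-theoretic approach to Gaussian suprema.

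The first lemma expresses the fact that a self-similar measure on $\mathbb R^k$ has dimension at most $k$ (compare [6]). We give a direct proof.

**Lemma 4.** *Let $x_0,x_1,\dots$ be i.i.d. with values in a finite subset of $\mathbb R^n$. Let $0<q<1$, and let $A:\mathbb R^n\to\mathbb R^k$ be linear. Then*
$$I\Big(x_0;\,A\sum_{j\ge0}q^jx_j\Big)\le k\log(1/q).$$

*Proof.* Write $Y=A\sum_jq^jx_j=Ax_0+qY'$, where $Y'$ has the law of $Y$ and is independent of $x_0$. Let $G$ be an independent standard Gaussian vector in $\mathbb R^k$. For $\sigma>0$, the differential entropy $h(\sigma)$ of $Y+\sigma G$ is finite and nondecreasing in $\sigma$. Conditionally on $x_0$, this vector is a translate of $q(Y'+\sigma G/q)$. Therefore
$$I(x_0;Y+\sigma G)=h(\sigma)-h(\sigma/q)+k\log(1/q)\le k\log(1/q).$$
Now let $\sigma\to0$ and use the lower semicontinuity of relative entropy under weak convergence. ∎

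The next lemma turns an arbitrary scheme into a net. Seen from any point of $T$, the directions of this net form a set of small Gaussian width, even when those of $T$ do not.

**Lemma 5.** *Let $T$ be compact and convex, let $\rho>e_k(T)$, and let $0<\varepsilon\le1/2$. There is a finite set $N\subset T$ such that:*

*(a) every point of $T$ is within $(1+\varepsilon)\rho$ of $N$;*

*(b) every ball of radius $r\ge\rho$ contains at most $(r/(\varepsilon\rho))^{Ck}$ points of $N$;*

*(c) for every $z\in T$, the set $S_z=\{(x-z)/\|x-z\|:x\in N,\ x\ne z\}$ satisfies*
$$\operatorname{cov}(S_z,u)\le(\varepsilon u)^{-Ck}\quad(0<u\le1),\qquad \ell_*(S_z)\le C\sqrt{k\log(1/\varepsilon)}.$$

*Proof.* Let $B$ be a ball of radius $r\ge\rho$, and let $\nu$ be a finitely supported probability measure on $T\cap B$. We first show that some $y\in T\cap B$ satisfies
$$\nu\big(B(y,(1+\varepsilon/2)\rho)\big)\ge\kappa(r):=\frac14\Big(\frac{\varepsilon\rho}{4r}\Big)^{2k}.\tag{4}$$
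Take $x_j$ independent with law $\nu$, and put $q=\varepsilon\rho/(4r)$ and $t=(1-q)\sum_jq^jx_j$. Then $t\in T$ and $\|t-x_0\|\le2qr=\varepsilon\rho/2$. For the pair given by (2), $x_0$ is within $(1+\varepsilon/2)\rho$ of $\Delta(At)$ with probability at least $1/2$. Let $p$ be the largest $\nu$-measure of a ball of this radius. Fano's inequality and Lemma 4 give
$$\tfrac12\log(1/p)-\log2\le k\log(1/q),$$
that is, $p\ge\kappa(r)$. Projecting the centre of a best ball onto the convex set $T\cap B$ proves (4).

Let $N_0$ be a maximal $3\rho$-separated subset of $T$. A ball of radius $(1+\varepsilon/2)\rho$ contains at most one of its points. Applying (4) to uniform measures, we see that any ball of radius $r\ge\rho$ contains at most $1/\kappa(r)$ points of $N_0$.

Next we cover each piece $K=T\cap B(z,3\rho)$, $z\in N_0$, by balls of radius $(1+\varepsilon)\rho$. Put $\kappa=\kappa(3\rho)$, and normalize so that $z=0$ and $\rho=1$. Let $F\subset K$ be a finite $\varepsilon/4$-net of $K$. Balls have only finitely many traces on $F$. So by (4) and the minimax theorem for finite games, there is a random point $y\in K$ with
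$$\mathbb P\{\|y-x\|\le1+\varepsilon/2\}\ge\kappa\qquad\text{for all }x\in F.$$
Choose a $(2/\varepsilon)$-Lipschitz function $\varphi:\mathbb R\to[0,1]$ that equals $1$ up to $(1+\varepsilon/2)^2$ and vanishes from $(1+3\varepsilon/4)^2$ on. Let $y_1,\dots,y_M$ be independent copies of $y$, and let $\sigma_i$ be independent random signs. By symmetrization and contraction [13],
$$\mathbb E\max_{x\in F}\Big(\mathbb E\varphi(\|y-x\|^2)-\frac1M\sum_i\varphi(\|y_i-x\|^2)\Big)\le\frac4{\varepsilon M}\,\mathbb E\max_{x\in F}\sum_i\sigma_i\|y_i-x\|^2\le\frac{108}{\varepsilon\sqrt M}.$$
The last step follows by expanding the square and using $\|x\|,\|y_i\|\le3$.

Let $M$ be the least integer exceeding $(108/(\varepsilon\kappa))^2$. For some realization of the $y_i$, the sum $\sum_i\varphi(\|y_i-x\|^2)$ is then positive for every $x\in F$. These $M$ points form a $(1+\varepsilon)$-net of $K$.

Let $N$ be the union of these nets over $z\in N_0$. Then (a) holds. A ball of radius $r\ge\rho$ meets at most $1/\kappa(4r)$ pieces, so it contains at most $M/\kappa(4r)$ points of $N$. Since $r/(\varepsilon\rho)\ge2$, this gives (b).

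For (c), put $R=2\rho/u$. By (b), at most $(\varepsilon u)^{-Ck}$ directions come from points $x$ with $\|x-z\|\le R$. If $s$ is any other direction in $S_z$, then $z+Rs\in T$ by convexity. By (a), this point is within $2\rho=uR$ of some $x'\in N\cap B(z,2R)$. Thus $s$ is within $u$ of $(x'-z)/R$, and (b) bounds the number of choices of $x'$. The estimate for $\ell_*(S_z)$ follows from Theorem 2(iii). ∎

We come to the main result. Least squares over $N$ would be enough for a constant factor. To reach $1+\varepsilon$ with few measurements, we use a variant of the $Q$-aggregation procedure of [4].

**Theorem 6.** *For every $\alpha\ge1$ there are $c(\alpha),C(\alpha)>0$ with the following property. Let $T\subset\mathbb R^n$ be compact and convex, let $\rho>e_k(T)$ and $0<\varepsilon\le1/2$, and assume that*
$$m\ge C(\alpha)\,k\,\varepsilon^{-1}\log(1/\varepsilon).$$
*There is a map $y=y(\Gamma,b)\in T$ such that, for every isotropic $\psi_2$ measure with constant $\alpha$ and every fixed $v\in\mathbb R^n$, with probability at least $1-2\exp(-c(\alpha)\varepsilon m)$,*
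$$\|y(\Gamma,b)-v\|\le(1+\varepsilon)\big(\rho+\operatorname{dist}(v,T)\big)+\frac{3\|b-\Gamma v\|}{\sqrt m}\qquad\text{for all }b\in\mathbb R^m.$$

*Proof.* Take $N$ from Lemma 5 with $\varepsilon/2$ in place of $\varepsilon$, and put $D(x)=\|\Gamma x-b\|^2/m$. For a probability vector $p$ on $N$, set
$$y_p=\sum_xp_xx,\qquad V_p=\sum_xp_x\|x-y_p\|^2.$$
Let $p$ minimize $\sum_xp_xD(x)-V_p/2$, and return $y=y_p$. This functional is affine in $p$ apart from the term $\|y_p\|^2/2$, so $y$ is unique and continuous in $(\Gamma,b)$.

Let $z$ be a point of $N$ closest to $v$. Then
$$d:=\|z-v\|\le(1+\varepsilon/2)(\rho+\operatorname{dist}(v,T)).$$
At its minimum, the functional has nonnegative derivative in the direction of the point mass at $z$. This reads
$$\sum_xp_x\big(D(x)-D(z)\big)\le\tfrac12V_p-\tfrac12\|y-z\|^2.\tag{5}$$

Put $s_0=(z-v)/d$, or $s_0=0$ if $d=0$. Define
$$Q(s,s')=\frac{\langle\Gamma s,\Gamma s'\rangle}m-\langle s,s'\rangle,\qquad\gamma=\frac{\sqrt\varepsilon}4.$$
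The set $S_z\cup(S_z+s_0)\cup\{s_0\}$ lies in $2B_2^n$, and its $\ell_*$ is at most $C\sqrt{k\log(1/\varepsilon)}$. Apply Theorem 2(i) to it with $u=c\alpha^{-2}\sqrt{\varepsilon m}$, and polarize. With the stated probability,
$$|Q(s,s)|\le\gamma\quad\text{and}\quad|Q(s,s_0)|\le\gamma\qquad\text{for all }s\in S_z.$$

Assume that this event occurs. Put $\xi=b-\Gamma v$ and $\beta=2\gamma d+3\|\xi\|/\sqrt m$. For $x\in N$ and $h=x-z$, we have
$$D(x)-D(z)=\|x-v\|^2-d^2+Q(h,h)+2Q(h,z-v)-\frac2m\langle\Gamma h,\xi\rangle.$$
The sum of the last three terms has absolute value at most
$$\gamma\|h\|^2+\beta\|h\|\le\tfrac12\|h\|^2+\beta^2.$$
Average over $p$, using (5) and the identity $\sum_xp_x\|x-a\|^2=V_p+\|y-a\|^2$ for $a=v$ and $a=z$. We obtain
$$\|y-v\|^2+V_p-d^2\le\tfrac12\big(V_p-\|y-z\|^2\big)+\tfrac12\big(V_p+\|y-z\|^2\big)+\beta^2.$$
Hence $\|y-v\|^2\le d^2+\beta^2$, and so
$$\|y-v\|\le d\sqrt{1+4\gamma^2}+\frac{3\|\xi\|}{\sqrt m}.$$
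It remains to note that $(1+\varepsilon/2)\sqrt{1+\varepsilon/4}\le1+\varepsilon$. ∎

Suppose that $v\in T$ and the data are exact. Projecting $y$ onto the convex set $\{t\in T:\Gamma t=\Gamma v\}$ does not increase its distance to $v$. The resulting procedure satisfies both Theorem 6 and the uniform estimate (1).

The factor $1+\varepsilon$ cannot be replaced by a number less than $1$. Indeed $e_k(B_2^n)\le1$, while $e_m(B_2^n)\to1$ as $n\to\infty$ with $m$ fixed. This follows from (4), since a ball of radius $\lambda<1$ contains at most $1/(1-\lambda^2)$ vectors of an orthonormal basis.

**Remark 1.** The number $e_k(T)$ has a geometric description. For compact convex $T$, let $M(\rho)$ be the largest size of a $\rho$-separated subset of $T\cap B(z,2\rho)$, over $z\in T$. Then
$$e_k(T)<\rho\ \Longrightarrow\ k\ge c\log M(3\rho),\qquad k\ge C\log(2M(\rho))\ \Longrightarrow\ e_k(T)\le2\rho.$$
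The first implication follows from (4). For the second, a homothety with centre $z$ shows that $M$ is nonincreasing. By successive coverings, a maximal $\rho$-separated set has at most $M(\rho)^j$ points in $B(z,2^j\rho)$ for $j\ge1$. It therefore satisfies (a) and (b) with $\log(2M(\rho))$ in place of $k$. The proofs of (c) and Theorem 6 use no other property of $N$.

**Remark 2.** Theorem 6 fails for general star-shaped sets. On the union of the $n$ coordinate unit segments, the two numbers $\sum_jv_j$ and $\sum_jjv_j$ determine $v$. A sign matrix with $m$ rows, however, distinguishes at most $2^m$ basis vectors.

The almost isometric statement of [17] also holds with $e_k(T)$, once an exceptional part of $T$ is discarded.

**Theorem 7.** *Let $T$ be compact and convex, let $\rho>e_k(T)$, and let $0<\varepsilon\le1/2$. Let $\mu$ be isotropic and $\psi_2$ with constant $\alpha$, and assume $m\ge C(\alpha)k/\varepsilon^2$. There is a set $T_\Gamma\subset T$, determined by $\Gamma$, which contains each fixed point of $T$ with probability at least $1-2\exp(-c(\alpha)\varepsilon^2m)$, and such that*
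$$\Big|\frac{\|\Gamma(v-y)\|}{\sqrt m}-\|v-y\|\Big|\le\varepsilon\|v-y\|+5\rho\qquad\text{for all }v,y\in T_\Gamma.$$
*In particular, every translate of $\ker\Gamma$ meets $T_\Gamma$ in a set of diameter at most $10\rho$.*

*Proof.* Take $N$ from Lemma 5 with parameter $1/2$. Let $T_\Gamma$ consist of those $v\in T$ for which $\big|\|\Gamma s\|/\sqrt m-1\big|\le\varepsilon$ for all $s\in S_v$. Theorem 2(i) and Lemma 5(c) give the probability estimate.

For $v,y\in T_\Gamma$, choose $x\in N$ with $\|x-y\|\le3\rho/2$, and apply the defining property to $x-v$ and to $x-y$. The quantity to be estimated is then at most $\varepsilon\|v-y\|+2(1+\varepsilon)\|x-y\|$. ∎

We now seek the sharp constant in the number of measurements. Entropy bounds with unspecified constants cannot provide it, so we estimate Gaussian widths directly.

**Lemma 8.** *Let $T$ be compact and convex. Let $0<\delta\le1/2$, $k\ge\delta^{-2}$ and $\rho>e_k(T,\delta)$. If a nonempty finite set $F\subset T$ lies in a ball of radius $r$, then*
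$$w(F)\le(1+7\delta)\,r\sqrt k+16\rho\sqrt{\frac{k+L}\delta},\qquad\text{where }L=\min\{n,2\log|F|\}.$$

*Proof.* Let $x$ be the almost surely unique maximizer of $\langle g,\cdot\rangle$ on $F$. Translating $T$ and $F$, we may assume $\mathbb Ex=0$. Then $\mathbb E\|x\|^2\le r^2$ and $w(F)=\mathbb E\langle g,x\rangle$. Let $(g_j,x_j)_{j\ge0}$ be independent copies of $(g,x)$, and put
$$\tau=\sqrt\delta,\qquad q=\sqrt{1-\delta},\qquad s_j=\tau\sum_{i\ge0}q^ix_{j+i}.$$
Thus $s_j=\tau x_j+qs_{j+1}$ and $\mathbb E\|s_j\|^2\le r^2$.

The point $(1-q)s_0/\tau$ lies in $T$, and $\tau/(1-q)\le2/\tau$. By (2), there are a linear map $A:\mathbb R^n\to\mathbb R^k$ and a measurable map $\Phi$ such that the event
$$E=\{\|\Phi(As_0)-s_0\|\le2\rho/\tau\}$$
has probability at least $1-\delta$. Put $U=(\Phi(As_0)-s_0)\mathbf 1_E$. This is a function of the sequence $(x_i)$.

We first find an index $j$ for which $g_j$ has little correlation with the error $U$. The vectors $a_j=\mathbb E(g_j\mid x_j)$ are independent and centred, hence orthogonal in $L_2$. Clearly $\mathbb E\|a_j\|^2\le n$. Also (3) with $Z=a_j$ gives $\mathbb E\|a_j\|^2\le2\log|F|$. By Bessel's inequality,
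$$\sum_{j\ge0}\big(\mathbb E\langle g_j,U\rangle\big)^2=\sum_{j\ge0}\big(\mathbb E\langle a_j,U\rangle\big)^2\le\frac{4L\rho^2}\delta.$$
We can therefore fix an integer $j\in[0,1/\delta]$ such that
$$|\mathbb E\langle g_j,U\rangle|\le2\rho\sqrt L.\tag{6}$$
Note that $q^{-j}\le(1-\delta)^{-1/(2\delta)}\le2$. Define
$$Z=s_j\mathbf 1_E+q^{-j}U=q^{-j}\Big(\Phi(As_0)-\tau\sum_{i<j}q^ix_i\Big)\mathbf 1_E.$$
We estimate $\mathbb E\langle g_j,Z\rangle$ from both sides.

The second expression shows that $Z$ is a function of $(x_i)_{i<j}$, $As_j$ and $\mathbf 1_E$. Given $x_j$, the vector $g_j$ is independent of the whole sequence $(x_i)$. Moreover, $(x_i)_{i<j}$ is independent of $(x_j,s_j)$. Data processing, the chain rule and Lemma 4 yield
$$2I(g_j;Z)\le2I(x_j;As_j)+2\log2\le k\log\frac1{1-\delta}+2\le k\delta(1+3\delta).$$
The last step uses $\log(1/(1-\delta))\le\delta+\delta^2$ and $k\delta^2\ge1$. The first expression for $Z$ shows that $(\mathbb E\|Z\|^2)^{1/2}\le r+4\rho/\tau$. So (3) gives
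$$\mathbb E\langle g_j,Z\rangle\le\tau\sqrt{k(1+3\delta)}\,\big(r+4\rho/\tau\big).\tag{7}$$

For the lower bound, consider
$$\zeta=\langle g_j,s_j\rangle=\tau\langle g_j,x_j\rangle+q\langle g_j,s_{j+1}\rangle.$$
Its mean is $\tau w(F)\ge0$, and its two terms are uncorrelated. The function $\max_{f\in F}\langle g,f\rangle$ has gradient $x$, so its variance is at most $r^2$ by the Gaussian Poincaré inequality. Hence $\operatorname{Var}\zeta\le(\tau^2+q^2)r^2=r^2$. By Cauchy–Schwarz,
$$\mathbb E\zeta\mathbf 1_E=\mathbb P(E)\,\mathbb E\zeta-\mathbb E(\zeta-\mathbb E\zeta)\mathbf 1_{E^c}\ge(1-\delta)\tau w(F)-\tau r.$$
Together with (6) and (7), this gives
$$(1-\delta)w(F)\le\sqrt{k(1+3\delta)}\,\Big(r+\frac{4\rho}\tau\Big)+r+\frac{4\rho\sqrt L}\tau.$$
The lemma follows, since $r\le\delta r\sqrt k$ and $(1+\frac52\delta)/(1-\delta)\le1+7\delta$. ∎

**Theorem 9.** *There are absolute constants $c_0,c,C>0$ with the following property. Let $T\subset\mathbb R^n$ be compact and convex. Let $0<\eta\le1$, $\rho>e_k(T,c_0\eta)$ and $m\ge(1+\eta)k$, and let $\mu$ be standard Gaussian. There is a map $y=y(\Gamma,b)\in T$ such that, for every fixed $v\in T$, with probability at least $1-2\exp(-c\eta^2m)$,*
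$$\|y(\Gamma,b)-v\|\le C\eta^{-3/2}\sqrt{\log(2/\eta)}\;\rho+\frac{C\|b-\Gamma v\|}{\eta\sqrt m}\qquad\text{for all }b\in\mathbb R^m.$$

*Proof.* Put $\delta=c_0\eta$, where $c_0\le1/240$ is small. Since $e_k$ is nonincreasing in $k$, we may take $k=\lfloor m/(1+\eta)\rfloor\ge m/4$. We may also assume $m\ge4\delta^{-2}$, as the assertion is otherwise empty for small $c$.

We have $\sqrt k\le(1-\eta/4)\sqrt m$ and $1\le\eta\sqrt m/32$. Apply Theorem 2(ii) with $u=\eta\sqrt m/32$. For compact $S\subset S^{n-1}$, it gives
$$w(S)\le(1+\eta/8)\sqrt k\ \Longrightarrow\ \mathbb P\Big\{\min_{s\in S}\|\Gamma s\|\ge\frac{\eta\sqrt m}{16}\Big\}\ge1-e^{-c\eta^2m}.\tag{8}$$

Take $N$ from Lemma 5 with parameter $1/2$. Let $y$ minimize $\|\Gamma x-b\|$ over $x\in N$, with ties broken in a fixed order. Put
$$r=\rho\,\delta^{-3/2}\sqrt{\log(1/\delta)},\qquad S=\Big\{\frac{x-v}{\|x-v\|}:\ x\in N,\ \|x-v\|\ge r\Big\}.$$
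If $S$ is empty there is nothing to prove. Otherwise, by Lemma 5(c), it contains a $\delta^2$-net $S'$ with $\log|S'|\le Ck\log(1/\delta)$. By the same lemma and Theorem 2(iii),
$$w(S)\le w(S')+C\delta^2\sqrt{k\log(1/\delta)}.$$
By convexity, $F=v+rS'$ is contained in $T\cap B(v,r)$. Lemma 8 therefore gives
$$w(S')\le(1+7\delta)\sqrt k+C\frac\rho r\sqrt{\frac{k\log(1/\delta)}\delta}\le(1+C\delta)\sqrt k.$$
Thus (8) applies to $S$ if $c_0$ is small enough.

Fix $z\in N$ with $\|z-v\|\le3\rho/2$. By Gaussian concentration, $\|\Gamma(z-v)\|\le3\rho\sqrt m$ with probability at least $1-e^{-m/2}$. In that case, the choice of $y$ gives
$$\|\Gamma(y-v)\|\le3\rho\sqrt m+2\|b-\Gamma v\|.$$
On the event in (8), either $\|y-v\|<r$, or the left side is at least $\eta\sqrt m\,\|y-v\|/16$. Both cases give the claim. ∎

The factor $1+\eta$ cannot be taken below $1$, as one sees from the unit ball of a $k$-dimensional subspace. We do not know the best power of $\eta$ in the error.

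Finally, Lemma 8 has a consequence for the whole section $\ker\Gamma\cap T$.

**Corollary 10.** *Let $T\subset\mathbb R^n$ be compact and convex, with $0\in T$. Let $0<\eta\le1$ and $(1+\eta)k\le m\le n$, and let $\mu$ be standard Gaussian. With probability at least $1-2\exp(-c\eta^2m)$,*
$$\operatorname{diam}(\ker\Gamma\cap T)\le C\eta^{-3/2}\sqrt{n/m}\;e_k(T,c_0\eta).$$

*Proof.* Make the same reductions as in Theorem 9. For $\rho>e_k(T,\delta)$, put $r=\rho\,\delta^{-3/2}\sqrt{n/k}$. Lemma 8, applied to the finite subsets of $T\cap rS^{n-1}$, shows that this set is empty or has width at most $(1+30\delta)r\sqrt k$. By (8), it misses $\ker\Gamma$ with the required probability. Since $T$ is star-shaped, the section then has diameter at most $2r$. Now let $\rho$ decrease to $e_k(T,\delta)$. ∎

For symmetric $T$, this compares a random section of codimension $m$ with the best section of codimension $k$. Such comparisons were obtained in [7,21,15]; see also [9] for recent bounds through projections. The estimate of [15], which covers all $m>k$, is exponential in $m/(m-k)$. In Corollary 10, which is effective for $m-k\ge C\sqrt m$, the dependence is polynomial. The ellipsoid considered at the beginning shows that the factor $\sqrt{n/m}$ is necessary.
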